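# Exact Likelihood Bounds for Decomposable Arrangements

Claude

*Autonomous unpublished manuscript*

**Abstract**

The aim of this paper is to determine how unlikely a decomposable arrangement can be. Such an arrangement is a conjunction of $k$ binary tests which splits recursively into two parts with correlation at least $\rho$, where $0<\rho<1$. Fleuret and Geman showed that its probability is at least $\xi\rho^{\log_2k}$ if all the splits are balanced and each test has probability at least $\xi$. We remove the balance assumption and compute the exact minimum for every $k$, $\rho$ and $0<\xi<1$. It is attained only by balanced decompositions. It is strictly larger than the earlier bound for all $k\ge2$, although it decays as the same power of $k$. For tests with unequal probabilities we give a second bound, expressed through a branching process. When decompositions of all shapes are allowed, this bound is within a factor $1/\rho$ of the best possible for every feasible list of probabilities.

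## 1 Introduction

Given binary tests on an image, each fairly common on some class of objects, we want to know how often a large group of them must respond together. With no information about dependence, the answer may be "never." Fleuret and Geman [5] proposed a form of dependence which can be learned from a small training set. They call an arrangement of tests decomposable if it consists of two correlated halves, each of which again consists of two correlated halves, down to single tests. Their theorem states that if all these correlations are at least $\rho$, and each test has probability at least $\xi$, then an arrangement of size $k$ has probability at least

$$\xi\,\rho^{\log_2 k}. \tag{1}$$

This leaves three questions. The first is whether (1) is close to the truth. For $\xi=.5$ and $\rho=.1$, the values used for learning in [5], it lies below the probability $2^{-k}$ of $k$ *independent* tests for all $2\le k\le13$. The second is whether the two parts at each split must have nearly equal sizes. The third is what can be gained from knowing the probabilities of all the tests, and not only the smallest.

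Our main result, Theorem 1, settles the first two questions. Fix $0<\rho,\xi<1$ and put

$$p*q=pq+\rho\sqrt{p(1-p)q(1-q)},\qquad b_1=\xi,\qquad b_k=b_{\lfloor k/2\rfloor}*b_{\lceil k/2\rceil}\quad(k\ge2). \tag{2}$$

Then $b_k$ is the exact minimum of the probability, over all distributions and all shapes of decomposition. Only the balanced shape attains it. In the example above, the guarantee for eight tests rises from $.0005$ to about $.0178$, and it cannot be raised further.

The difficulty lies in comparing different shapes, since the operation $*$ is neither associative nor everywhere increasing. We handle this with an inequality for regrouping four subarrangements.

The same inequality answers the third question. It yields a change of scale, from probabilities to "weights," under which a decomposable arrangement weighs no more than the sum of its tests. The resulting bound, Theorem 2, has cases of equality for every shape. If the shape is left free, it is within a factor $1/\rho$ of the minimum for every feasible list of test probabilities.

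## 2 Bounds from Partial Information

Decomposable arrangements were introduced in [5] and developed into a full face detector in [4] and [6]. We know of no earlier improvement of (1). Bounding a compound event from partial information is of course a classical subject; approaches include linear programming [7], spanning trees [9], and tight bounds from bivariate marginals on a tree [12]. The tree in [9] and [12] links pairs of the original events. Here the constraints link conjunctions of growing size, and they are nonlinear in the underlying distribution.

Several of our tools are borrowed. Induction on the covariance identity at a split is the method of [5]. The restriction which the marginals place on a binary correlation is standard; see, e.g., [13]. We join two distributions by conditional independence, as in hierarchical risk aggregation [1]. Exchanging subtrees is a familiar way of showing that the balanced tree is extremal for an additive index [11]. Inverse Laplace transforms serve as scales for joint probabilities in [10]. Finally, the construction in Section 5 uses Huffman's merging order [8] and a dyadic rounding of the kind used in [3]. The exchange inequality and the two theorems appear to be new.

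## 3 Statistical Framework

Let $X_1,\dots,X_d$ be binary random variables, the elementary tests, and let $P_1$ be the distribution on the object class. An *arrangement* is a nonempty set $A\subset\{1,\dots,d\}$. We write

$$X_A=\prod_{i\in A}X_i,\qquad p_A=P_1(X_A=1),\qquad p_i=P_1(X_i=1).$$

Throughout, $0<p_i<1$ and $\rho\in(0,1)$ is fixed. Correlations are computed under $P_1$, and a condition on a correlation includes the requirement that neither variable be almost surely constant.

A *decomposition* of $A$ is a binary tree of subsets, called cells. The root is $A$, the leaves are singletons, and every other cell is the disjoint union of its two children. So is the root when $|A|\ge2$.

**Definition:** *A decomposition is*

- *a $\rho$-decomposition if $\operatorname{corr}(X_B,X_C)\ge\rho$ for all sibling cells $B,C$;*
- *balanced if $\big||B|-|C|\big|\le1$ for all sibling cells $B,C$.*

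*An arrangement is $\rho$-decomposable if it has a $\rho$-decomposition, balanced or not.*

In [5] both properties are required, so our class contains the one studied there.

Our examples will be specified as laws on $\{0,1\}^A$. If the tests in $A$ are nonconstant functions of disjoint sets of pixels, as in [5], every such law is induced by a distribution on images.

## 4 The Least Likely Arrangement

We first examine one split, then two consecutive levels, and then the whole tree.

### 4.1 A Single Split

Define $p*q$ by (2) for $p,q\in(0,1]$, and let

$$f(p)=p*p=\rho p+(1-\rho)p^2 .$$

The function $f$ is increasing, and $\rho p<f(p)<p$ on $(0,1)$. We have $1*q=q$, and $0<p*q\le\sqrt{f(p)f(q)}$ by the Cauchy–Schwarz inequality. In particular $p*q<1$ unless $p=q=1$.

It is convenient to use the decreasing coordinate $\theta(p)=\sqrt{(1-p)/p}$. With $x=\theta(p)$ and $y=\theta(q)$,

$$p*q=pq(1+\rho xy)=\frac{1+\rho xy}{(1+x^2)(1+y^2)},\qquad \theta(p*q)^2=\frac{x^2+y^2-\rho xy+x^2y^2}{1+\rho xy}. \tag{3}$$

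Call $p,q\in(0,1)$ *compatible* if $\rho x\le y$ and $\rho y\le x$. If $p$ and $q$ are compatible, then so are any two numbers in the closed interval between them.

**LEMMA 1:** *Let $p,q\in(0,1)$.*

(a) *$p$ and $q$ are compatible if and only if $p*q\le\min(p,q)$.*

(b) *If $p,q$ are compatible, $p\le p'<1$ and $q\le q'<1$, then $p'*q'\ge p*q$. Equality holds only if $(p',q')=(p,q)$.*

(c) *$p$ and $f(f(p))$ are compatible.*

**Proof:** By (3), $(p*q)/p=(1+\rho xy)/(1+y^2)$, which is at most one exactly when $\rho x\le y$. This and the symmetric statement give (a).

For (b), suppose first that $p',q'$ are not compatible. Then (a) gives $p'*q'>\min(p',q')\ge\min(p,q)\ge p*q$. Otherwise both pairs lie in the convex cone $\{\rho x\le y,\ \rho y\le x\}$ of the positive quadrant. The derivative of $p*q$ with respect to $x$ has the sign of $\rho y-2x-\rho x^2y$, which is negative on this cone. The same holds for the derivative with respect to $y$. Now integrate along the segment between the two points.

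For (c), note that $\theta(f(p))^2/x^2=(2-\rho+x^2)/(1+\rho x^2)$. This lies in $[1,1/\rho]$ because $\rho(2-\rho)\le1$. Applying this twice gives $x\le\theta(f(f(p)))\le x/\rho$. ∎

Compatibility is the only obstacle to making two arrangements correlated.

**LEMMA 2:** *Let $B$ and $C$ be disjoint arrangements.*

(a) *If $\operatorname{corr}(X_B,X_C)\ge\rho$, then $p_B,p_C$ are compatible and $p_{B\cup C}\ge p_B*p_C$. Equality holds if and only if the correlation is $\rho$.*

(b) *Given laws on $\{0,1\}^B$ and $\{0,1\}^C$ for which $p_B,p_C$ are compatible, there is a joint law extending both with $\operatorname{corr}(X_B,X_C)=\rho$.*

**Proof:** The inequality in (a), and its case of equality, restate the definition of correlation. Since $p_{B\cup C}\le\min(p_B,p_C)$, compatibility follows from Lemma 1(a).

For (b), put $s=p_B*p_C$. Give the values $(1,1),(1,0),(0,1),(0,0)$ of $(X_B,X_C)$ the probabilities

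$$s,\qquad p_B-s,\qquad p_C-s,\qquad 1-p_B-p_C+s.$$

The middle two are nonnegative by Lemma 1(a), and the last exceeds $(1-p_B)(1-p_C)$. Then draw the tests in $B$ from their conditional law given $X_B$ and, independently, those in $C$ from their conditional law given $X_C$. ∎

We refer to the construction in (b) as *joining* $B$ and $C$.

### 4.2 An Exchange Inequality

Suppose four subarrangements are combined in two pairs. One might pair the two most likely with each other, or pair the most likely with the least likely. The next lemma compares these choices. It allows $q_1=1$, which stands for an empty subarrangement.

**LEMMA 3:** *Let $1\ge q_1\ge q_2\ge q_3\ge q_4>0$ with $q_2<1$. Suppose that $q_3,q_4$ are compatible, and that either $q_1=1$ or $q_1,q_2$ are compatible. Then*

$$(q_1*q_2)*(q_3*q_4)\ \ge\ (q_1*q_4)*(q_2*q_3). \tag{4}$$

*The inequality is strict if $q_1>q_3$ and $q_2>q_4$.*

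**Proof:** Let $x_i=\theta(q_i)$, so that $0\le x_1\le x_2\le x_3\le x_4$ and $x_2>0$. Put

$$\alpha=x_1x_2+x_3x_4,\quad \beta=x_1x_3+x_2x_4,\quad \gamma=x_1x_4+x_2x_3,\quad \pi=x_1x_2x_3x_4 .$$

Then $\gamma>0$ and

$$D:=\alpha-\gamma=(x_3-x_1)(x_4-x_2)\ge0,\qquad \beta-\gamma=(x_2-x_1)(x_4-x_3)\ge0 .$$

Write $z_{ij}=\theta(q_i*q_j)$, $u=z_{12}z_{34}$, $v=z_{14}z_{23}$, and

$$\begin{aligned}U&=(1+\rho x_1x_2)(1+\rho x_3x_4)=1+\rho\alpha+\rho^2\pi,\\ V&=(1+\rho x_1x_4)(1+\rho x_2x_3)=1+\rho\gamma+\rho^2\pi .\end{aligned}$$

By (3), the two sides of (4), divided by $q_1q_2q_3q_4$, are $U(1+\rho u)$ and $V(1+\rho v)$. Since $U-V=\rho D$, it suffices to show that $D+Uu\ge Vv$, strictly when $D>0$.

By (3) again, $Uu^2$ is the product of $x_i^2+x_j^2-\rho x_ix_j+x_i^2x_j^2$ over $(i,j)=(1,2),(3,4)$. Expand this product using

$$(x_1^2+x_2^2)(x_3^2+x_4^2)=\beta^2+\gamma^2-4\pi,\qquad (x_1^2+x_2^2)x_3x_4+(x_3^2+x_4^2)x_1x_2=\beta\gamma .$$

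The result is

$$Uu^2=\beta^2+\gamma^2-\rho\beta\gamma-\rho\pi\alpha+R,\qquad R=\sum_{i<j<l}x_i^2x_j^2x_l^2+\pi^2+(\rho^2-4)\pi .$$

Interchanging $x_2$ and $x_4$ turns $Uu^2$ into $Vv^2$. It swaps $\alpha$ with $\gamma$ and fixes $\beta$, $\pi$ and $R$. Hence

$$Vv^2=Uu^2+D\,(D+2\gamma-\rho\beta+\rho\pi).$$

Let $K=2u+\rho u^2$. Using $U=V+\rho D$ and $V-1=\rho(\gamma+\rho\pi)$, we obtain

$$\begin{aligned}(D+Uu)^2-(Vv)^2&=D\big[\,UK-(V-1)D-V(2\gamma-\rho\beta+\rho\pi)\,\big]\\ &=D\big[\,V(K-2\gamma+\rho\beta-\rho\pi)+\rho D(K-\gamma-\rho\pi)\,\big].\end{aligned}\tag{5}$$

It remains to bound $K$ from below, and this is where compatibility is used. Let $c=1-\rho/2$. We claim that for $(i,j)=(1,2)$ and $(3,4)$,

$$z_{ij}\ge x_j,\qquad z_{ij}^2\ge c\,(x_i^2+x_j^2). \tag{6}$$

If $x_i=0$, then $z_{ij}=x_j$ and both statements hold. Otherwise $q_i,q_j$ are compatible, and the first statement is Lemma 1(a). For the second, write $x=x_i$ and $y=x_j$. From $(x-\rho y)(y-\rho x)\ge0$ we get $\rho(x^2+y^2)\le(1+\rho^2)xy$. Since $c(1+\rho^2)=1-\rho(1-\rho)^2/2\le1$, it follows that

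$$c(x^2+y^2)\,\rho xy\le x^2y^2 .$$

Also $c(x^2+y^2)\le x^2+y^2-\rho xy$. Adding these two inequalities and using (3) proves (6).

By (6), $u^2\ge x_2^2x_4^2\ge\pi$. By (6) and Cauchy–Schwarz, $u\ge c\gamma$. Thus $K\ge(2-\rho)\gamma+\rho\pi$, and (5) is at least

$$D\big[\,V\rho(\beta-\gamma)+\rho D(1-\rho)\gamma\,\big].$$

This is nonnegative, and it is positive when $D>0$. ∎

### 4.3 The Exact Likelihood Bound

Lemma 3 suggests how to make an unbalanced arrangement less likely: halve both of its parts, and recombine the four pieces into two groups of nearly equal size. This identifies the minimum.

**THEOREM 1:** *Let $0<\rho,\xi<1$ and $k\ge1$, and define $b_k$ by (2). Suppose $A$ has size $k$ and a $\rho$-decomposition of any shape, and $p_i\ge\xi$ for all $i\in A$. Then*

$$P_1(X_A=1)\ \ge\ b_k. \tag{7}$$

*Equality holds if and only if the decomposition is balanced, every split has correlation exactly $\rho$, and $p_i=\xi$ for all $i\in A$. For every $k,\rho,\xi$ there is a law with these properties.*

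**Proof:** All $b_n$ with $n\ge1$ lie in $(0,1)$. Put $b_0=1$, so that the recursion in (2) also holds for $k=1$.

*Step 1.* We show that

$$b_n>b_{n+1}\ge f(b_n),\qquad n\ge1. \tag{8}$$

By Lemma 1(c), (8) implies that $b_n$ and $b_{n+1}$ are compatible. The case $n=1$ holds because $b_2=f(\xi)$. If (8) holds for $n$, then Lemma 1(b) and the monotonicity of $f$ give

$$b_{2n}>b_{2n+1}>b_{2n+2}=f(b_{n+1})\ge f(f(b_n))=f(b_{2n})>f(b_{2n+1}).$$

This contains (8) for $2n$ and for $2n+1$, so (8) holds for all $n$.

*Step 2.* We show that for $i,j\ge1$,

$$b_i*b_j\ge b_{i+j},\quad\text{with equality if and only if } |i-j|\le1. \tag{9}$$

If $|i-j|\le1$, equality is the definition. We argue by induction on $i+j$ and may assume $j\ge i+2$. Let $i_1=\lfloor i/2\rfloor$, $i_2=\lceil i/2\rceil$, $j_1=\lfloor j/2\rfloor$ and $j_2=\lceil j/2\rceil$. Then $i_1\le i_2\le j_1\le j_2$, with $i_1<j_1$ and $1\le i_2<j_2$. We have

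$$\begin{aligned} b_i*b_j&=(b_{i_1}*b_{i_2})*(b_{j_1}*b_{j_2})\\ &>(b_{i_1}*b_{j_2})*(b_{i_2}*b_{j_1}) &&(10)\\ &\ge b_{i_1+j_2}*b_{i_2+j_1} &&(11)\\ &=b_{i+j}. &&(12)\end{aligned}$$

Here (10) is Lemma 3, whose hypotheses are supplied by Step 1. The indices $i_1+j_2$ and $i_2+j_1$ are positive, have sum $i+j$, and differ by at most one. This gives (12), and shows that the two terms in (11) are compatible. Therefore (11) follows from the induction hypothesis and Lemma 1(b), with $b_0*b_{j_2}=b_{j_2}$ in the case $i_1=0$.

*Step 3.* We prove (7) and the case of equality by induction on $k$. The case $k=1$ is trivial. Let the root split into $B$ and $C$, of sizes $i\le j$. By induction $p_B\ge b_i$ and $p_C\ge b_j$. By Lemma 2(a), $p_B$ and $p_C$ are compatible.

Suppose first that $b_i,b_j$ are not compatible; in particular the split is unbalanced. Define $h\in(0,1)$ by $\theta(h)=\theta(b_i)/\rho$. Then $h>b_j$, the numbers $b_i,h$ are compatible, and $b_i*h=h$ by (3). Moreover $\theta(p_C)\le\theta(p_B)/\rho\le\theta(h)$, so $p_C\ge h$. Lemmas 2(a) and 1(b) give

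$$p_A\ge p_B*p_C\ge b_i*h=h>b_j>b_k .$$

Suppose next that $b_i,b_j$ are compatible. Then Lemma 2(a), Lemma 1(b) and (9) give

$$p_A\ge p_B*p_C\ge b_i*b_j\ge b_k .$$

Equality holds throughout exactly when the correlation at the root is $\rho$, $(p_B,p_C)=(b_i,b_j)$, and $j-i\le1$. The induction hypothesis for $B$ and $C$ now yields the stated conditions.

Finally, an extremal law of size $k$ is obtained by joining extremal laws of sizes $\lfloor k/2\rfloor$ and $\lceil k/2\rceil$. This is possible by Step 1 and Lemma 2(b). ∎

Since the extremal decomposition is balanced, $b_k$ is also the exact minimum over the smaller class of [5].

## 5 Unequal Tests

Theorem 1 is the best possible statement in terms of the rarest test. To use all the $p_i$, we look for a scale on which each test makes an additive contribution. For independent tests this scale is $-\log p$. For correlated tests it should double when $p$ is replaced by $f(p)$.

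### 5.1 Weights

The polynomial $f$ is the offspring generating function of a Galton–Watson process $(Z_n)$, $Z_0=1$, in which each individual has one child with probability $\rho$ and two children otherwise. Its mean is $m=2-\rho>1$.

We use the following classical facts about supercritical processes with finite offspring variance [2, Chapter I]. The sequence $Z_n/m^n$ converges almost surely to a variable $W$ with $EW=1$. The probability that $W=0$ is the probability of extinction, which is zero here. The Laplace transform $\psi(t)=Ee^{-tW}$ satisfies $\psi(mt)=f(\psi(t))$.

Consequently $\psi$ is a decreasing homeomorphism from $[0,\infty)$ onto $(0,1]$, and $\psi(t)=1-t+o(t)$ at zero. Let $\tau=\psi^{-1}$, so that $\tau(f(p))=m\tau(p)$. It can be computed as $\tau(p)=\lim_n m^n(1-f^{-n}(p))$, where $f^{-n}$ is the $n$-th iterate of the inverse of $f$.

Define the *weight* of a probability $p$ by

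$$w(p)=\tau(p)^r,\qquad r=\frac1{\log_2(2-\rho)}>1 .$$

Then $w$ is a decreasing bijection from $(0,1]$ onto $[0,\infty)$, and $w(f(p))=2w(p)$.

**LEMMA 4:** *For all $p,q\in(0,1)$, $\ w(p*q)\le w(p)+w(q)$.*

**Proof:** Lemma 3 with $q_1=q_2$ and $q_3=q_4$ says that $f(p)*f(q)\ge f(p*q)$ for all $p,q\in(0,1)$. In terms of $H(s,t)=\tau(\psi(s)*\psi(t))$, this reads $H(ms,mt)\le mH(s,t)$ for $s,t>0$. As $\varepsilon\to0$,

$$\psi(\varepsilon s)*\psi(\varepsilon t)=1-\varepsilon\,(s+t-\rho\sqrt{st})+o(\varepsilon).$$

Since $\tau(p)\sim1-p$ as $p\to1$, we obtain

$$H(s,t)\le\lim_{n\to\infty}m^nH(s/m^n,t/m^n)=s+t-\rho\sqrt{st}.$$

It remains to show that

$$s+t-\rho\sqrt{st}\le(s^r+t^r)^{1/r}. \tag{13}$$

By homogeneity and symmetry, take $s=e^a$ and $t=e^{-a}$ with $a\ge0$. Let $\chi(a)=(2\cosh ra)^{1/r}-2\cosh a$. Since $\chi(0)=2^{1/r}-2=-\rho$, inequality (13) says that $\chi(a)\ge\chi(0)$. With $y=e^{-2a}\in(0,1]$,

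$$\chi'(a)=e^a\big[(1-y^r)(1+y^r)^{1/r-1}-(1-y)\big].$$

This is nonnegative because

$$\begin{aligned}(1-y)(1+y^r)^{1-1/r}&\le(1-y)+(r-1)(1-y)y^r &&(14)\\ &\le(1-y)+(y^{1-r}-1)y^r &&(15)\\ &=1-y^r .\end{aligned}$$

In (14) we used Bernoulli's inequality and $1-1/r\le r-1$. In (15) we bounded the convex function $y^{1-r}$ below by its tangent at $y=1$. ∎

### 5.2 A Bound from All the Marginals

Lemma 4 passes directly from one split to the whole tree. More work is needed to show that little is lost in doing so, whatever the number of tests.

**THEOREM 2:** *Let $0<\rho<1$, and let $A$ be $\rho$-decomposable with $0<p_i<1$ for $i\in A$. Put*

$$L=w^{-1}\Big(\sum_{i\in A}w(p_i)\Big)=E\exp\Big\{-W\Big(\sum_{i\in A}\tau(p_i)^r\Big)^{1/r}\Big\}.$$

(a) *$P_1(X_A=1)\ge L$.*

(b) *There is a law with the same marginals $p_i$ under which $A$ is $\rho$-decomposable, possibly by a different and unbalanced tree, and $p_A\le L/\rho$.*

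(c) *For every tree and every $\lambda\in(0,1)$, there is a law, with suitably chosen marginals, under which that tree is a $\rho$-decomposition and $p_A=L=\lambda$.*

**Proof:** At each split, Lemmas 2(a) and 4 give $w(p_{B\cup C})\le w(p_B)+w(p_C)$. Part (a) follows by induction.

For (c), give each leaf at depth $l$ the weight $2^{-l}w(\lambda)$, and join siblings from the bottom up. Equal probabilities are compatible, and joining them doubles the weight. So every cell at depth $l$ has weight $2^{-l}w(\lambda)$. The weight of the root and the total weight of the leaves are then both $w(\lambda)$.

We turn to (b). Call two weights compatible if the corresponding probabilities are. For weights $0<a\le a'$, Lemmas 1 and 4 give two rules:

- **(R1)** If $a'\le4a$, then $a$ and $a'$ are compatible.
- **(R2)** If $a$ and $a'$ are compatible, joining produces a weight between $\max(a',2a)$ and $a+a'$.

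Label the tests $1,\dots,k$ so that the weights $w_i=w(p_i)$ are nondecreasing. Let $S_j=w_1+\dots+w_j$ and $S_0=0$. By a *group* we mean a subset of $A$ together with a law, having the prescribed marginals, under which it is $\rho$-decomposable. The weight of a group $B$ is $w(p_B)$.

We shall make $A$ into a group of weight at least $S_k/2$. This suffices, because then $w(f(p_A))\ge S_k$, and so $\rho p_A\le f(p_A)\le L$.

Let $n$ be the largest index in $\{0,\dots,k-1\}$ such that $S_n<w_{n+1}/2$.

*First stage.* We make $\{1,\dots,n+1\}$ into a group with weight in $[w_{n+1},2w_{n+1}]$. There is nothing to do if $n=0$. Otherwise, consider the cells of the given $\rho$-decomposition which are maximal among those contained in $\{1,\dots,n\}$. They partition that set, and they are groups under their original laws. If $B$ is such a cell, its sibling $C$ contains an index greater than $n$. Hence, by (a),

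$$w(p_B)\le S_n<w_{n+1}\le w(p_C).$$

The two outer weights are compatible. So if $a_0$ is the least weight of these cells, any two weights in $[a_0,w_{n+1}]$ are compatible.

Join the cells one after another. Each intermediate weight is at least $a_0$ by (R2) and at most $S_n$ by (a), so each join is possible. Finally join the test $n+1$. The resulting weight lies in the required interval by (R2).

*Second stage.* Start from this group and the singletons $\{n+2\},\dots,\{k\}$. Repeatedly join the two lightest groups, as long as they are compatible. This procedure has two properties.

(i) *Every group with more than one test weighs at most twice as much as the lightest group.*

This holds initially, since all weights are at least $w_{n+1}$. After the two lightest weights $a\le a'$ are joined, all weights are at least $a'$. The new group weighs at most $2a'$, and older groups with more than one test weigh at most $2a$. So the property persists.

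(ii) *If at some time the groups are $\{1,\dots,j\},\{j+1\},\dots,\{k\}$, where $n+1\le j\le k$, then the first weighs at least $S_j/2$.*

Let $\sigma=S_j/2$, and let $\langle a\rangle$ denote $a$ rounded down to the grid $\{2^l\sigma:l\in\mathbb Z\}$. Thus $a/2<\langle a\rangle\le a$.

We need a deletion rule. Suppose a finite list of grid numbers has sum at least $\sigma$, and we delete some entries whose total is less than the smallest remaining entry $e$. Then the remaining sum is still at least $\sigma$. This is clear if $e\ge\sigma$. If $e<\sigma$, the remaining sum exceeds $\sigma-e$, and both it and $\sigma$ are integer multiples of $e$.

Now follow the sum of the rounded weights of the groups inside $\{1,\dots,j\}$. For the individual tests it exceeds $S_j/2=\sigma$. The first stage deletes $\langle w_1\rangle,\dots,\langle w_n\rangle$, whose total is at most $S_n<w_{n+1}/2<\langle w_{n+1}\rangle$, and does not decrease the entry $\langle w_{n+1}\rangle$. So the sum remains at least $\sigma$.

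Every later join up to the time in question involves the two lightest groups inside $\{1,\dots,j\}$, with weights $a\le a'$, say. If $\langle a\rangle=\langle a'\rangle$, the new rounded weight is at least $2\langle a\rangle$ by (R2), and the sum does not decrease. If $\langle a\rangle<\langle a'\rangle$, the new rounded weight is at least $\langle a'\rangle$, and the deletion rule applies to $\langle a\rangle$. Thus the sum is still at least $\sigma$ when only one group remains inside $\{1,\dots,j\}$. This proves (ii).

Suppose now that the procedure stops with two or more groups, the two lightest having weights $a\le a'$. By (R1), $a'>4a$. By (i), all groups except the lightest are singletons. Each test in the lightest group weighs at most $a$, so that group is $\{1,\dots,j\}$ for some $j<k$, and $a'=w_{j+1}$. It contains the test $1$, and hence the group from the first stage, so $j\ge n+1$. By (ii),

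$$S_j\le2a<w_{j+1}/2,$$

which contradicts the choice of $n$. The procedure therefore ends with the single group $A$, and (ii) with $j=k$ completes the proof. ∎

If all $p_i$ equal $\xi$ and $k$ is a power of two, then $L=b_k$. In general one should use the larger of the two bounds. For instance, for an unbalanced tree the laws in (c) satisfy $L>b_k$ with $\xi=\min_{i\in A}p_i$, by the case of equality in Theorem 1.

## 6 Comparison with the Original Bound

Let $g_k=b_k/(\xi\rho^{\log_2k})$ be the factor gained over (1), and let $f^n$ be the $n$-th iterate of $f$.

**COROLLARY:** *Let $0<\rho,\xi<1$. Then $g_k>1$ for every $k\ge2$. Along powers of two, $g_k$ increases to the finite limit*

$$\Gamma=\prod_{n\ge0}\Big(1+\frac{1-\rho}{\rho}f^n(\xi)\Big),$$

*and all limit points of the full sequence lie in $[\rho\Gamma,\Gamma/\rho]$. For fixed $\xi$, $\Gamma$ grows faster than every power of $1/\rho$ as $\rho\to0$.*

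**Proof:** For compatible $p,q$, in the notation of (3),

$$(1+\rho xy)^2-\rho^2(1+x^2)(1+y^2)=1-\rho^2+\rho x(y-\rho x)+\rho y(x-\rho y)>0 .$$

Hence $p*q>\rho\sqrt{pq}$, a form of the familiar comparison between the correlation and the cosine of two binary variables. With $i=\lfloor k/2\rfloor$ and $j=\lceil k/2\rceil$, induction gives

$$b_k>\rho\sqrt{b_ib_j}\ge\xi\rho^{\log_2(2\sqrt{ij})}\ge\xi\rho^{\log_2k}.$$

Since $b_{2^l}=f^l(\xi)$, the number $g_{2^l}$ is the product of the first $l$ factors of $\Gamma$. The product converges because $f^n(\xi)\le\xi(\rho+(1-\rho)\xi)^n$. For $2^l\le k\le2^{l+1}$, (8) gives $\rho g_{2^{l+1}}\le g_k\le g_{2^l}/\rho$. Finally $f(p)\ge p^2$, so $\Gamma\ge g_{2^l}\ge\xi^{2^l-1}\rho^{-l}$ for every $l$. ∎

Thus the power of $k$ in (1) cannot be improved, whereas the constant can be very far from the truth. Table 1 shows the difference at $\xi=.5$ for the two thresholds which appear in [5].

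| $k$ | (1), $\rho=.1$ | $b_k$, $\rho=.1$ | $g_k$ | (1), $\rho=.3$ | $b_k$, $\rho=.3$ | $g_k$ |
|---|---|---|---|---|---|---|
| 2 | .0500 | .275 | 5.5 | .150 | .325 | 2.2 |
| 3 | .0130 | .160 | 12.3 | .0742 | .233 | 3.1 |
| 4 | .00500 | .0956 | 19.1 | .0450 | .171 | 3.8 |
| 6 | .00130 | .0390 | 30.0 | .0223 | .108 | 4.8 |
| 8 | .000500 | .0178 | 35.6 | .0135 | .0720 | 5.3 |
| 16 | .0000500 | .00206 | 41.2 | .00405 | .0252 | 6.2 |

Table 1: The bound (1), the exact minimum, and their ratio, for $\xi=.5$ (rounded values).

## 7 Conclusion

We have determined the smallest probability of a $\rho$-decomposable arrangement in terms of its size and its rarest test. *Balance is not needed for the guarantee; balanced decompositions are the worst case.* A learning algorithm may therefore merge correlated arrangements of any two sizes without weakening the bound.

Like (1), these results concern true correlations under the object distribution. They do not account for the error in estimating correlations from a training set, and they say nothing about the background distribution. For a general list of unequal test probabilities, Theorem 2 locates the minimum only within a factor $1/\rho$. It would be interesting to know whether the minimizing tree can be found efficiently.

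## References

[1] P. Arbenz, C. Hummel, and G. Mainik. Copula based hierarchical risk aggregation through sample reordering. *Insurance: Mathematics and Economics*, 51:122–133, 2012.

[2] K. B. Athreya and P. E. Ney. *Branching Processes.* Springer-Verlag, Berlin, 1972.

[3] G. Böcherer and R. Mathar. Matching dyadic distributions to channels. arXiv:1009.3751, 2010.

[4] F. Fleuret. *Détection hiérarchique de visages par apprentissage statistique.* PhD thesis, Université Paris 6, 2000.

[5] F. Fleuret and D. Geman. Graded learning for object detection. In *Proceedings, IEEE Workshop on Statistical and Computational Theories of Vision*, Fort Collins, CO, 1999.

[6] F. Fleuret and D. Geman. Coarse-to-fine face detection. *Inter. J. Comp. Vision*, 41:85–107, 2001.

[7] T. Hailperin. Best possible inequalities for the probability of a logical function of events. *Amer. Math. Monthly*, 72:343–359, 1965.

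[8] D. A. Huffman. A method for the construction of minimum-redundancy codes. *Proc. IRE*, 40:1098–1101, 1952.

[9] D. Hunter. An upper bound for the probability of a union. *J. Appl. Probab.*, 13:597–603, 1976.

[10] A. W. Marshall and I. Olkin. Families of multivariate distributions. *J. Amer. Statist. Assoc.*, 83:834–841, 1988.

[11] A. Mir, F. Rosselló, and L. Rotger. A new balance index for phylogenetic trees. *Math. Biosci.*, 241:125–136, 2013.

[12] D. Padmanabhan and K. Natarajan. Tree bounds for sums of Bernoulli random variables: a linear optimization approach. arXiv:1910.06321, 2019.

[13] R. L. Prentice. Correlated binary regression with covariates specific to each binary observation. *Biometrics*, 44:1033–1048, 1988.
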